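\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\nil}{\mathit{null}}

\begin{document}
\title{A Simple Recurrence for Weakly Stable Noncrossing Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ men stand on one line and $n$ women on a parallel line, and that everyone has a strict, possibly incomplete, preference list over the other side. A \textit{weakly stable noncrossing matching} (WSNM) is a matching in which no two edges cross and every blocking pair crosses some edge. Ruangwises and Itoh proved that a WSNM always exists and can be found in $O(n^2)$ time. We give a simpler, self-contained proof of both statements. It fills a table once, as in the textbook algorithm for the longest common subsequence, using two preference comparisons per entry. Correctness follows from a short induction, and no termination argument, amortized analysis, or range minimum data structure is needed.
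\end{abstract}

\section{Introduction}
In the stable marriage problem, men and women rank their acceptable partners, and we look for a matching with no \textit{blocking pair}, that is, no man and woman who would both rather be with each other. In the noncrossing matching problem, the two sides of a bipartite graph are drawn on parallel lines, and we look for a matching whose edges are disjoint segments.

Ruangwises and Itoh \cite{ri} combined the two problems. Since it can happen that every stable matching has a crossing, they asked for a noncrossing matching in which every blocking pair is obstructed by an edge of the matching. They called it a \textit{weakly stable noncrossing matching} (WSNM). Their main result is that every instance with $n$ men, $n$ women, and strict preference lists has a WSNM, and that one can be computed in $O(n^2)$ time. This paper gives a new proof of that result.

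\subsection{Related Work}
Gale and Shapley \cite{gale} established the existence of stable matchings by a proposal algorithm, which stops because no proposal is ever repeated. The algorithm of Ruangwises and Itoh \cite{ri} also uses proposals: the topmost man who can improve without creating a crossing moves to the best woman available to him. Here termination is the main difficulty, since removing an edge can expose pairs that it used to obstruct, and other proposal orders can cycle. They proved three lemmas on the history of the process, which show that each woman's successive partners move down the line. They then obtained the $O(n^2)$ bound by charging the backward jumps of their scan to these moves and answering each proposal with a constant-time range minimum query. We know of no other proof of this bound.

Hamada, Miyazaki, and Okamoto \cite{hamada} later found a WSNM of maximum size in $O(n^4)$ time by dynamic programming, and theirs is the closest earlier method to ours. Their table is indexed by the last edge of a partial solution, and each entry is a maximum over all compatible preceding edges. An entry may be infeasible, so their recurrence does not by itself show that a WSNM exists.

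Existence is also related to a theorem of Sands, Sauer, and Woodrow \cite{sands}: a finite digraph that is a union of two transitive digraphs has a \textit{kernel}, an independent set that receives an arc from every vertex outside it (see also \cite{langlois}). Take the acceptable pairs as vertices, and draw an arc from $(m_i,w_j)$ to $(m_k,w_\ell)$ if they cross or if they share a person who prefers the latter pair. Splitting the arcs by the sign of $(k-i)-(\ell-j)$ gives two transitive digraphs, and the kernels of their union are the WSNMs. This reduction leaves the work to the cited theorem, and its digraph can have $\Theta(n^4)$ arcs. We do not use it.

Without preferences, maximum noncrossing matchings were studied by Malucelli, Ottmann, and Pretolani \cite{malucelli}, among others. The longest common subsequence problem is a special case. We borrow the form of our table, with three predecessors per entry and a final traceback, from the classical algorithm for that problem; see Wagner and Fischer \cite{wagner}.

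\subsection{Our Contribution}
We show that the same three-way recurrence produces a WSNM when the choice of predecessor is made by asking the last man and the last woman about their preferences. The algorithm has exactly $n^2$ steps, each of constant time, and it never revises an entry. Thus the termination proof, the charging argument, and the data structure of \cite{ri} all become unnecessary. What remains is to prove stability, which takes two observations and one induction. The proof relies on no earlier theorem.

\section{Preliminaries}
We follow the notation of \cite{ri}. The men $m_1,\dots,m_n$ and the women $w_1,\dots,w_n$ are numbered from top to bottom along two vertical lines. Each person $a$ has a strictly ordered list of some of the people on the other line. A man and a woman form an \textit{acceptable} pair if each is on the other's list. Only such pairs can be matched or can block, so we delete all other entries from the lists.

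Write $r_a(b)$ for the position of $b$ in the list of $a$. We set $r_a(b)=\infty$ if $b$ is not on that list, and also $r_a(\nil)=\infty$. We say that $a$ \textit{prefers} $b$ to $c$ if $r_a(b)<r_a(c)$. In particular, nobody prefers $\nil$ to anyone.

A \textit{matching} $M$ is a set of disjoint acceptable pairs, called its \textit{edges}. The partner of $a$ in $M$ is denoted by $M(a)$, with $M(a)=\nil$ if $a$ is unmatched. Two pairs $(m_i,w_j)$ and $(m_k,w_\ell)$ \textit{cross} if $(i-k)(j-\ell)<0$, and a matching is \textit{noncrossing} if no two of its edges cross.

\begin{definition}
A pair $(m,w)$ is a \textit{noncrossing blocking pair} of a matching $M$ if $m$ prefers $w$ to $M(m)$, $w$ prefers $m$ to $M(w)$, and $(m,w)$ crosses no edge of $M$.
\end{definition}

\begin{definition}
A \textit{weakly stable noncrossing matching} (WSNM) is a noncrossing matching with no noncrossing blocking pair.
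\end{definition}

\section{Our Algorithm}
\subsection{Outline}
For $0\le i,j\le n$, we construct a matching $M_{i,j}$ between the first $i$ men and the first $j$ women. If $i=0$ or $j=0$, then $M_{i,j}=\emptyset$. The other entries are computed row by row, and \textit{step} $(i,j)$ applies one of the following rules.

\begin{description}
\item[Rule 1.] If $w_j$ prefers $M_{i-1,j}(w_j)$ to $m_i$, set $M_{i,j}=M_{i-1,j}$.
\item[Rule 2.] If $m_i$ prefers $M_{i,j-1}(m_i)$ to $w_j$, set $M_{i,j}=M_{i,j-1}$.
\item[Rule 3.] If neither condition holds, set $M_{i,j}=M_{i-1,j-1}\cup\{(m_i,w_j)\}$ when $(m_i,w_j)$ is acceptable, and $M_{i,j}=M_{i-1,j-1}$ when it is not.
\end{description}

The output is $M_{n,n}$. If the conditions of Rules 1 and 2 both hold, either rule may be used. Our proofs hold for all such choices, so the roles of men and women are symmetric.

\subsection{Proof of Correctness}
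Every $M_{i,j}$ is a noncrossing matching, since an edge added by Rule 3 has both endpoints below everyone matched in $M_{i-1,j-1}$. To prove stability, we start with two observations. The first says that an unmatched last person has no effect.

\begin{lemma}\label{lem:drop}
If $m_i$ is unmatched in $M_{i,j}$, then $M_{i,j}=M_{i-1,j}$. If $w_j$ is unmatched in $M_{i,j}$, then $M_{i,j}=M_{i,j-1}$.
\end{lemma}

\begin{proof}
We prove both statements together by induction on $i+j$. By symmetry, consider the first. It is immediate if $j=0$ or if step $(i,j)$ uses Rule 1. Rule 2 leaves $m_i$ matched, and so does Rule 3 when $(m_i,w_j)$ is acceptable.

In the remaining case, Rule 3 is used and $r_{w_j}(m_i)=\infty$. Since the condition of Rule 1 fails, $w_j$ must be unmatched in $M_{i-1,j}$. The induction hypothesis gives $M_{i-1,j}=M_{i-1,j-1}$, which is $M_{i,j}$.
\end{proof}

The second says that, unless Rule 2 is used, the last woman keeps the better of her old partner and the new man, just as in the Gale--Shapley algorithm.

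\begin{lemma}\label{lem:min}
If step $(i,j)$ does not use Rule 2, then
\[
r_{w_j}(M_{i,j}(w_j))=\min\bigl\{\,r_{w_j}(M_{i-1,j}(w_j)),\ r_{w_j}(m_i)\,\bigr\}.
\]
\end{lemma}

\begin{proof}
Under Rule 1, the minimum is the first term, and $w_j$ keeps her partner. Under Rule 3, the minimum is the second term. Either $w_j$ is then matched with $m_i$, or the pair is not acceptable, $w_j$ is unmatched, and both sides are $\infty$.
\end{proof}

We can now show that each entry of the table solves its own part of the instance.

\begin{lemma}\label{lem:stable}
$M_{i,j}$ has no noncrossing blocking pair $(m_k,w_\ell)$ with $k\le i$ and $\ell\le j$.
\end{lemma}

\begin{proof}
We use induction on $i+j$. There is nothing to prove if $i=0$ or $j=0$. Otherwise, suppose that $(m_k,w_\ell)$ is such a pair.

\medskip
\textbf{Case 1:} Step $(i,j)$ uses Rule 1 or Rule 2.

By symmetry, assume that it uses Rule 1. Then $M_{i,j}=M_{i-1,j}$, so $k=i$ by the induction hypothesis. In this matching, $w_j$ has a partner who lies above $m_i$ and whom she prefers to $m_i$. If $\ell<j$, then $(m_i,w_\ell)$ crosses her edge. If $\ell=j$, then the pair does not block. Both are contradictions.

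\medskip
\textbf{Case 2:} Step $(i,j)$ uses Rule 3.

Let $N=M_{i-1,j-1}$. If $k<i$ and $\ell<j$, then $(m_k,w_\ell)$ is also a noncrossing blocking pair of $N$, contrary to the induction hypothesis. So $k=i$ or $\ell=j$, and by symmetry we may assume that $\ell=j$.

We claim that no step $(t,j)$ with $k\le t\le i$ uses Rule 2. This is given for $t=i$, so let $k\le t<i$. All men below $m_k$ are unmatched in $N$, because an edge of $N$ at such a man would end above $w_j$ and cross $(m_k,w_j)$. Repeated use of Lemma \ref{lem:drop} therefore gives
\[
N=M_{i-1,j-1}=\dots=M_{t,j-1}.
\]
Thus Rule 2 at step $(t,j)$ would require $m_t$ to prefer $N(m_t)$ to $w_j$. For $t>k$, this fails because $N(m_t)=\nil$. For $t=k$, it fails because $m_k$ prefers $w_j$ to $M_{i,j}(m_k)=N(m_k)$. This proves the claim.

Lemma \ref{lem:min} now applies to each of the steps $(k,j),\dots,(i,j)$, and yields
\[
r_{w_j}(M_{i,j}(w_j))\le\dots\le r_{w_j}(M_{k,j}(w_j))\le r_{w_j}(m_k).
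\]
Hence $w_j$ does not prefer $m_k$ to her partner in $M_{i,j}$, a contradiction.
\end{proof}

Taking $i=j=n$ shows that the output is a WSNM.

\subsection{Implementation}
The matchings themselves need not be stored. At step $(i,j)$, we record only the rule used and the two partners $x_{i,j}=M_{i,j}(m_i)$ and $y_{i,j}=M_{i,j}(w_j)$, starting from $x_{i,0}=y_{0,j}=\nil$. The conditions of Rules 1 and 2 compare $y_{i-1,j}$ with $m_i$ and $x_{i,j-1}$ with $w_j$, respectively. The new values are
\[
(x_{i,j},y_{i,j})=
\begin{cases}
(\nil,\ y_{i-1,j}) & \text{under Rule 1,}\\
(x_{i,j-1},\ \nil) & \text{under Rule 2,}\\
(w_j,\ m_i) & \text{under Rule 3, if $(m_i,w_j)$ is acceptable,}\\
(\nil,\ \nil) & \text{under Rule 3 otherwise.}
\end{cases}
\]
To recover $M_{n,n}$, we start at $(n,n)$ and follow the recorded rules until an index becomes $0$. From $(i,j)$, Rules 1, 2, and 3 lead to $(i-1,j)$, $(i,j-1)$, and $(i-1,j-1)$, respectively. At each use of Rule 3, we output $(m_i,w_j)$ if it is acceptable.

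\begin{example}
Let $n=3$, with the lists
\[
\begin{array}{ll@{\qquad\qquad}ll}
m_1: & w_2,w_1     & w_1: & m_2,m_1,m_3\\
m_2: & w_1,w_3,w_2 & w_2: & m_1,m_3,m_2\\
m_3: & w_2,w_3,w_1 & w_3: & m_3,m_2.
\end{array}
\]
The table shows each $M_{i,j}$ and the rule that produced it. At step $(2,2)$, Rules 1 and 2 both apply, and we chose Rule 1.
\begin{center}
\begin{tabular}{|c|l|l|l|}
\hline
 & $j=1$ & $j=2$ & $j=3$\\ \hline
$i=1$ & 3: $\{(m_1,w_1)\}$ & 3: $\{(m_1,w_2)\}$ & 2: $\{(m_1,w_2)\}$\\ \hline
$i=2$ & 3: $\{(m_2,w_1)\}$ & 1: $\{(m_1,w_2)\}$ & 3: $\{(m_1,w_2),(m_2,w_3)\}$\\ \hline
$i=3$ & 1: $\{(m_2,w_1)\}$ & 1: $\{(m_1,w_2)\}$ & 3: $\{(m_1,w_2),(m_3,w_3)\}$\\ \hline
\end{tabular}
\end{center}
The only blocking pair of the output $M_{3,3}$ is $(m_2,w_1)$, which crosses the edge $(m_1,w_2)$.
\end{example}

\subsection{Runtime Analysis}
Deleting the non-mutual entries and writing all ranks into arrays takes $O(n^2)$ time. Each of the $n^2$ steps then takes constant time, and the traceback makes fewer than $2n$ moves. Together with Lemma \ref{lem:stable}, this proves both theorems of Ruangwises and Itoh \cite{ri}.

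\begin{theorem}
Every instance with $n$ men, $n$ women, and strict, possibly incomplete, preference lists has a WSNM.
\end{theorem}

\begin{theorem}
Given an instance with $n$ men, $n$ women, and strict, possibly incomplete, preference lists, a WSNM can be computed in $O(n^2)$ time.
\end{theorem}

\begin{remark}
The two extensions noted in \cite{ri} follow from the same proof. With $n_1$ men and $n_2$ women, the table is rectangular and the runtime is $O(n_1n_2)$. Also, we never used the fact that finite ranks are distinct. The algorithm therefore works unchanged for lists with ties, where tied people get equal ranks and a blocking pair requires strict preference on both sides.
\end{remark}

\section{Discussion}
One pass through the table solves more than the given instance. By Lemma \ref{lem:stable}, for any $i$ and $j$, a traceback from $(i,j)$ returns a WSNM for the first $i$ men and the first $j$ women in $O(i+j)$ time.

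Like the algorithm of \cite{ri}, ours need not find a largest WSNM. If the only acceptable pairs are $(m_1,w_3)$, $(m_2,w_1)$, and $(m_3,w_2)$, and Rule 1 is given priority, then the output is $\{(m_1,w_3)\}$, although the other two pairs also form a WSNM. It would be interesting to know whether a recurrence as local as ours can improve on the $O(n^4)$ bound of \cite{hamada} for that problem. Another question is whether the steps at unacceptable pairs can be skipped, so that the runtime becomes nearly linear in $n$ plus the total length of the lists.

\end{document}
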